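# Exact Bethe Minima, Auxiliary Variables, and Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

On a tree, the equilibrium of belief propagation (BP) has the true marginals for every external field. We study how far this property extends for binary variables. With positive factors and no auxiliary variables, it holds only if every cycle of interactions lies inside one factor. Once auxiliary variables and zero entries are allowed, it is governed by arithmetic complexity. Consider distributions given by polynomial-size factor graphs, whose probabilities change by a polynomially bounded ratio when one variable is flipped. We prove that two conditions are equivalent:

1. The partition function has polynomial-size arithmetic circuits.
2. Some polynomial-size factor graph for the distribution has a unique, interior, nondegenerate Bethe minimizer with the true marginals of the original variables, on an open set of fields.

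If the m–projection has a numerically stable program of polynomial length, a single such graph is exact for all fields. It can be exponentially smaller than every junction tree. The results concern equilibria, and do not assert that the BP iteration converges.

## 1 Introduction

Belief propagation (BP) estimates marginal distributions by exchanging messages on a graph (Pearl (1988)). Its equilibria are the critical points of the Bethe free energy (Yedidia et al. (2005)). Ikeda et al. (2004) described them by two conditions: the e–condition, which is linear in the natural parameters, and the m–condition, which equates expectations. Their Proposition 1 states that on a tree the true distribution lies in the m–flat manifold of the equilibrium, so that the inference is exact. On a loopy graph this generally fails.

The graph, however, is not determined by the distribution. One may regroup the interactions or introduce auxiliary variables. The junction tree does so in order to remove the loops, at a cost exponential in the treewidth (Lauritzen & Spiegelhalter (1988)). We ask which distributions have *some* small graph, loopy or not, on which the e– and m–conditions give the true marginals as the observations vary.

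Several exactness results are known for loopy graphs. Gaussian BP gives the true means (Weiss & Freeman (2001)), and zero-temperature BP solves certain combinatorial problems (Bayati et al. (2008); Chertkov (2008)). At positive temperature, Watanabe (2026) shows for balanced Ising models that the Bethe partition function is exact only on forests, and studies how the true value can be recovered from further data. The constraint set of the Bethe problem can express arbitrary linear programs (Průša & Werner (2015)), but that result does not control the entropy terms. In a separate line of work, arithmetic circuits have become the common description of models with tractable marginals (Darwiche (2003); Zhang et al. (2021); Broadrick et al. (2025)).

The present paper connects these two subjects. For positive factors of any order and no auxiliary variables, we show that Proposition 1 of Ikeda et al. (2004) cannot be improved (Theorem 1). We then allow auxiliary variables and zero entries. For distributions with bounded single-flip ratios, any circuit for the partition function can be built into the factor graph at polynomial cost, so that the Bethe minimum is exact near zero field. A numerically stable program for the m–projection gives exactness for all fields (Theorem 2). Conversely, an exact nondegenerate Bethe minimum always yields a small circuit (Theorem 3).

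The construction has a geometrical origin. At an ordinary vertex, the expectations agree and the natural parameters satisfy a linear relation. We build a subgraph in which these roles are exchanged. It sends one message to many factors, which is what a computation needs in order to reuse a value.

Section 2 states the problem, and section 3 treats graphs without auxiliary variables. Section 4 introduces the loops used in the construction. Section 5 proves the upper and lower bounds, section 6 gives an extension and two examples, and section 7 concludes.

## 2 Problem and Framework

### 2.1 Basic Problem

Let $q$ be a distribution of $x\in\{-1,+1\}^n$. Observations enter through a field $h\in\mathbb R^n$,
$$q_h(x)=q(x)\exp[h\cdot x-\psi(h)],$$
and the goal is the mean $\nabla\psi(h)$. With $\mu_i=\tanh h_i$,
$$\psi(h)=\sum_i\ln\cosh h_i+\ln Z_q(\mu),\qquad Z_q(\mu)=\sum_xq(x)\prod_i(1+\mu_ix_i).\tag{2.1}$$
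For positive $q$, the m–projection of $q_h$ to the independent distributions is proportional to $\exp[(h+\theta)\cdot x]$, where
$$\tanh\theta_i=\gamma_i(\mu):=\frac{Z_q|_{\mu_i=1}-Z_q|_{\mu_i=-1}}{Z_q|_{\mu_i=1}+Z_q|_{\mu_i=-1}}.\tag{2.2}$$
As a function of $\mu_i$ alone, $Z_q$ is proportional to $1+\mu_i\gamma_i$.

We call $q$ *$\kappa$–bounded* if it is positive and flipping one variable changes it by a ratio of at most $\kappa$. In that case $|\gamma_i|\le(\kappa-1)/(\kappa+1)$ on $[-1,1]^n$.

### 2.2 Representations and Equilibria

A *representation* of $q$ consists of binary auxiliary variables $y$ and nonnegative factors $\phi_r$, each defined on a subset of the variables, such that
$$q(x)\propto\sum_y\prod_r\phi_r(x,y).$$
Its *size* is the number of variables plus the total number of entries of the factor tables. The factors do not depend on $h$, and $h$ acts only on $x$.

A system of beliefs $b$ consists of a distribution $b_v$ for each variable and a distribution $b_r$ on the support of each $\phi_r$, whose single-variable marginals are the $b_v$. Let $\eta_v$ and $H_v$ be the mean and the entropy of $b_v$. We write $D[b;f]=\sum b\ln(b/f)$ even when $f$ is not normalized. The Bethe free energy is
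$$\mathcal F_h(b)=-\sum_{i=1}^nh_i\eta_{x_i}-\sum_vH_v+\sum_rD\Big[b_r;\ \phi_r\prod_{v\in r}b_v\Big].\tag{2.3}$$

We call $b$ *regular* if all $|\eta_v|<1$ and each $b_r$ is positive on the support of $\phi_r$. At a regular critical point, Lagrange multipliers give
$$b_v\propto e^{(h_v+\theta_v)v},\qquad b_r\propto\phi_r\prod_{v\in r}e^{(h_v+\zeta_{r,v})v},\qquad\theta_v=\sum_{r\ni v}(\theta_v-\zeta_{r,v}),$$
with $h_v=0$ for auxiliary variables. The last equation is the e–condition, and the agreement of marginals is the m–condition. Such a point is therefore a BP equilibrium with positive messages.

**Definition 1.** *A representation is exact on a nonempty open set $U\subseteq\mathbb R^n$ if, for every $h\in U$, the function $\mathcal F_h$ has a unique global minimizer, which is regular, has a positive definite Hessian on the space of beliefs, and satisfies $\eta_{x_i}=\partial_i\psi(h)$ for all $i$.*

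The beliefs of the auxiliary variables need not be their true marginals.

### 2.3 Preliminaries on Programs

A *program* of length $M$ is a sequence of values $v_1,\dots,v_M$. The first $n$ are inputs. Each later value is the sum, difference, product, or quotient of two operands, which are earlier values or real constants. A *circuit* is a program without division. Let $C(q)$ be the least length of a circuit for $Z_q$.

The sensitivity $\partial v_j/\partial v_k$ is the derivative of $v_j$ when $v_k$ is perturbed and the later steps are recomputed.

**Definition 2.** *A program is $\kappa$–stable if, for all inputs in $[-1,1]^n$, its constants, values, sensitivities, and reciprocals of divisors are at most $\kappa$ in absolute value.*

Suppose a program consists of a bounded number of stages, each of polynomial length and each satisfying such polynomial bounds on the inputs it receives. By the chain rule, the whole program is then stable with a polynomial bound.

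## 3 Graphs without Auxiliary Variables

We begin with the setting of Ikeda et al. (2004), where $q\propto\exp\sum_rc_r(x)$ and the factors are $e^{c_r}$. The $c_r$ are arbitrary real multilinear polynomials. Join $i$ and $j$ by an edge of color $r$ when a monomial of $c_r$ contains $x_ix_j$. Two parallel edges count as a cycle.

**Theorem 1.** *For positive factors without auxiliary variables, the following are equivalent.*

1. *For every $h$ in some nonempty open set, some equilibrium has the true means.*
2. *Every cycle has a single color.*
3. *For every $h$, the equilibrium is unique and has the true means.*

*Proof.* For a function $c$ and $\eta\in(-1,1)^n$, let $p[c]\propto e^{c+k\cdot x}$ be the unique distribution of this form with mean $\eta$. Put $\xi_i[c]=\operatorname{artanh}\eta_i-k_i$. This is analytic in $\eta$. It is also bounded, because
$$e^{2\xi_i[c]}=\frac{\sum_{x:\,x_i=+1}\exp[c+\sum_{j\ne i}k_jx_j]}{\sum_{x:\,x_i=-1}\exp[c+\sum_{j\ne i}k_jx_j]}.\tag{3.1}$$
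Now let $c=\sum_rc_r$. The vector $\eta$ is the true mean when $\operatorname{artanh}\eta=h+\xi[c]$. It is the mean of an equilibrium, and determines that equilibrium, when $\operatorname{artanh}\eta=h+\sum_r\xi[c_r]$. By analyticity, conditions 1 and 3 are both equivalent to
$$\xi[c]=\sum_r\xi[c_r]\quad\text{on }(-1,1)^n.\tag{3.2}$$

Assume condition 2, and split each $c_r$ according to the connected components of color $r$. This does not change $\sum_r\xi[c_r]$. The resulting factor graph is a forest. Indeed, a cycle in it would give a closed trail made of paths from distinct components. That trail contains a cycle, which lies in no single component and so has two colors. Exactness on trees gives equation 3.2. It also shows that $p[c_r]$ is the product of the marginals of $p[c]$ on the components of color $r$.

We prove the converse by induction on $n$, the case $n=1$ being trivial. Fix $i$, let $c_r^\pm$ be the restrictions to $x_i=\pm1$, and put $g_r=\exp(c_r^+-c_r^-)$. The function $g_r$ depends on $x_j$ exactly when $ij$ is an edge of color $r$.

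Let $\eta_i\to-1$ with the other means fixed. Then $k_i\to-\infty$. The other fields stay bounded, so by uniqueness they converge to those of the restricted function. The components $j\ne i$ of equation 3.2 become the same identity for $\{c_r^-\}$. Hence the graph $G^-$ of these functions satisfies condition 2. By equation 3.1, component $i$ becomes
$$E_{p[c^-]}\Big[\prod_rg_r\Big]=\prod_rR_r,\qquad R_r=E_{p[c_r^-]}[g_r].\tag{3.3}$$

Regard both sides as functions of $a_j=e^{2k_j}$, where $k$ is the field of $p[c^-]$. The partition polynomial of $p[c^-]$ is a product of multilinear polynomials $W_B(a)$, one for each connected component $B$ of $G^-$. Each $W_B$ is irreducible. A factorization would split the variables of $B$ into two sets with no monomial of $c^-$ meeting both. But some edge crosses the split, and its monomial cannot cancel because there are no parallel edges.

By the product formula above, $R_r$ is a polynomial in marginal probabilities of $p[c^-]$. It is therefore a rational function whose denominator is a product of powers of the $W_B$. If it has no pole along $W_B$, it is a polynomial in the variables of $B$. Being bounded for positive $a$, it is then independent of them. So each $R_r$ either has a pole along $W_B$ or does not depend on $B$.

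The left side of equation 3.3 has at most a simple pole along $W_B$. Thus at most one $R_r$ depends on $B$. Since $R_r\to g_r(x)$ when every $k_j\to x_j\infty$, all edges from $i$ to $B$ have one color.

Finally, suppose an edge $jl$ of color $r$, with $j,l\ne i$, is absent from $G^-$. Then $g_r$ depends on both $x_j$ and $x_l$, so the components of $j$ and $l$ are both joined to $i$ in color $r$. Following any cycle through $i$ from component to component, we find that its two edges at $i$ have the same color. Since $i$ is arbitrary, condition 2 holds. □

## 4 Auxiliary Loops: Information Geometrical View

We now attach small subgraphs to given variables, called terminals. A subgraph *acts as* $\Phi$ if the terms of equation 2.3 belonging to its new variables and factors add up to $\Phi+R$, where the remainder $R\ge0$ has the following property. For strictly positive terminal beliefs, $R$ vanishes for exactly one consistent choice of the new beliefs. This choice is regular and smooth in the terminal beliefs, and the distance from it is $O(\sqrt R)$, locally uniformly.

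### 4.1 Two Single Loops

Take terminals $x_A$, new variables $y,y'$, an equality factor $[y=y']$, and a factor $T(x_A,y,y')$. The true distribution is multiplied by $\sum_yT(x_A,y,y)$. The equality factor contributes $H_y$ to equation 2.3. Hence, if $b$ is the belief of $T$, the new terms add up to
$$D\Big[b;\ T\,b_y\prod_{v\in A}b_v\Big],\qquad\text{subject to }b_y=b_{y'}.\tag{4.1}$$
On a single loop, BP depends on the leading eigenvalue of a transfer matrix, whereas the true distribution depends on its trace (Weiss (2000)). We use this difference deliberately.

**Lemma 1.**

1. *(Mask.) Let $0\le\phi(x_A)<g(x_A)$. Put $T=\phi$ if $y=y'$, and $T=g-\phi$ otherwise. This loop multiplies the true distribution by $2\phi$. It acts as the term $D[b_A;g\prod_{v\in A}b_v]$ of a factor $g$, where the terminal belief $b_A$ is the marginal of $b$ on $x_A$.*
2. *(Entropy loop.) For one terminal $x$, put $T=1$ if $y=y'$, $T=2$ if $x=y'=-y$, and $T=0$ otherwise. This loop leaves the true distribution unchanged and acts as $-H_x$.*

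*Proof.* The statements on the true distribution are immediate. For the mask, equation 4.1 equals the stated term plus $R=D[b;b_yQ]$, where $Q(x_A,y'|y)=b_AT/g$.

For the entropy loop with $b_x>0$, put
$$Q(x,y'|y)=T(x,y,y')\,b_x(x)^2\,\frac{b_x(-y')}{b_x(-y)}.$$
For each $y$, its nonzero entries are $b_x(+1)^2$, $b_x(-1)^2$, and $2b_x(+1)b_x(-1)$, which sum to one. Since $b_y=b_{y'}$, equation 4.1 equals $-H_x+D[b;b_yQ]$. The inequality $R\ge0$ extends to the boundary by continuity.

In both cases $Q$ flips $y$ with a probability $\pi>0$ that does not depend on $y$. The mean of $y'$ is $(1-2\pi)\eta_y$ under $b_yQ$, and it is $\eta_y$ under $b$. Pinsker's inequality gives $b=b_yQ+O(\sqrt R)$. Therefore $\eta_y=O(\sqrt R)$ and $b=Q/2+O(\sqrt R)$. The belief $Q/2$ is positive on the support of $T$, and it has the required terminal marginal. For the entropy loop this is the identity $b_x(x)^2+b_x(+1)b_x(-1)=b_x(x)$. □

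### 4.2 The Dual Vertex

Let $p(y;w)=(1+wy)/2$. A *swap* takes two variables $y,y'$ and introduces two new variables $z,z'$ with the factor
$$\Sigma=\tfrac12[(z,z')=(y,y')]+\tfrac12[(z,z')=(y',y)].$$
Given $N=2^k\ge2$ terminals, index their positions by $k$ binary digits and apply $k$ layers of swaps. Layer $j$ pairs the positions that differ only in digit $j$. Join the $N$ final variables in a ring by $N$ equality factors. We call this subgraph a *dual vertex*, and its terminals *legs*.

**Lemma 2.** *Let $w$ be the average of the means of the legs. The dual vertex acts as*
$$-\sum_{\text{legs }y}E_{b_y}[\ln p(y;w)].\tag{4.2}$$

*Proof.* Every swap preserves the sum of the means, so all final variables have mean $w$. The ring contributes $N$ times the entropy of $p(\cdot\,;w)$, which equals equation 4.2.

A swap and its two new variables contribute $D[b_\Sigma;\Sigma\,b_yb_{y'}]\ge0$. Let $R$ be the sum of these divergences. Setting them to zero determines the beliefs layer by layer, and each swap then replaces two means by their average. After $k$ layers all means equal $w$, so the ring constraints hold. This choice is regular and smooth. Pinsker's inequality, applied layer by layer, gives the bound $O(\sqrt R)$. □

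Equation 4.2 gives every leg the same prior, whose mean is the average of the posterior means. This is the free energy of the EM algorithm (Amari (1995); Neal & Hinton (1998)), obtained here from ordinary Bethe terms.

### 4.3 Free Energy of the Assembled Graph

Call a polynomial $F$ *admissible* if the absolute values of the coefficients of $F-1$ sum to less than one, and its degree and number of variables are below a fixed absolute constant. Take admissible polynomials $F_k$ in $w\in[-1,1]^d$, and denote $n$ of the coordinates of $w$ by $\omega_1,\dots,\omega_n$. For $0<\rho<1$ and a positive integer $K$, define
$$\tanh u_i=\rho\tanh h_i,\qquad t_i=\tanh(u_i/K),\tag{4.3}$$
$$A(h)=\sum_i\big[\ln\cosh h_i-\ln\cosh u_i+K\ln\cosh(u_i/K)\big],$$
$$\Psi_t(w)=K\sum_i\ln(1+t_i\omega_i)+\sum_k\ln F_k(w).$$

**Proposition 1.** *Let $q$ have a representation of size $S$, and let $\nu$ be $nK+d$ plus the number of polynomials. Then $q$ has a representation of size $O(S+\nu\log\nu)$ with the following property. Whenever $\Psi_t$ has a unique maximizer, which is interior and has a negative definite Hessian, $\mathcal F_h$ has a unique minimizer, which is regular and has a positive definite Hessian. For these $h$,*
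$$\min\mathcal F_h=\mathrm{const}-A(h)-\max\Psi_t.$$

*Proof.* The graph is built in four steps.

1. Replace each given factor $\phi_r$ by a mask with $\phi=\phi_r$ and constant $g$.
2. For each $i$, add a variable $x_i'$ with $K-1$ entropy loops. Join it to $x_i$ by a mask with $\phi=1$ and $g\propto1+\rho x_ix_i'$. Add $K$ new variables as legs of $\omega_i$, each tied to $x_i'$ by an equality factor.
3. For each $F_k$ and each coordinate $w_j$, add as many new legs of $w_j$ as the degree of $F_k$ in $w_j$. In $F_k$, replace each power of $w_j$ by a product of distinct legs, and add the result $f_k$ as a factor. It is positive, and its expectation under $\prod p(y;w_j)$ is $F_k(w)$.
4. For each coordinate, add free legs until their number is a power of two and at least two. Attach a dual vertex to them. A free leg is treated as having a factor $f_k=1$.

In the true distribution, the masks of step 2 are constant, so they decouple $x$ from the $x_i'$ and everything attached to them. That part has positive weight at the all-plus configuration. Thus the graph represents $q$.

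We now collect the terms of $\mathcal F_h$, leaving aside constants and the remainders of Lemmas 1 and 2. Let $w_j$ be the average of the means of its legs. Step 1 gives the divergences $D[b_A;\prod_{v\in A}b_v]$, and $\ln2-H_v$ for each original auxiliary variable.

The factor $f_k$, the entropies of its legs, and their terms in equation 4.2 add up to
$$D[b_k;p_k]-\ln F_k(w),\qquad p_k\propto f_k\prod p(y;w_j).$$

For step 2, let $P_i(x_i|x_i')\propto e^{h_ix_i}(1+\rho x_ix_i')$. Its normalizing sum is $2e^{u_ix_i'}\cosh h_i/\cosh u_i$. The field, the entropy of $x_i$, and the mask therefore give
$$D[b_{x_ix_i'};b_{x_i'}P_i]-u_i\eta_{x_i'}-\ln\frac{\cosh h_i}{\cosh u_i}.$$
The variable $x_i'$ and its loops give $-KH_{x_i'}$. The entropy of each of its $K$ legs cancels the corresponding equality factor, and equation 4.2 gives $-KE[\ln p(x_i';\omega_i)]$. Together with $-u_i\eta_{x_i'}$, these equal
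$$KD[b_{x_i'};p_i']-K\ln\cosh(u_i/K)-K\ln(1+t_i\omega_i),\qquad p_i'\propto p(x_i';\omega_i)e^{u_ix_i'/K}.$$
Consequently
$$\mathcal F_h=\mathrm{const}-A(h)-\Psi_t(w)+\text{nonnegative terms}.\tag{4.4}$$

Given an interior point $w$, setting all nonnegative terms to zero determines every belief. The only consistency condition left is that the legs of $w_j$ have average mean $w_j$. Since $\partial_w\ln p(y;w)=(y-w)/(1-w^2)$, their means under the $p_k$ and $p_i'$ satisfy
$$\sum_{\text{legs }y\text{ of }w_j}(\eta_y-w_j)=(1-w_j^2)\,\partial_j\Psi_t(w).$$
This vanishes at the maximizer. Equation 4.4 thus gives a unique minimizer, which is regular and has the stated value.

If $\mathcal F_h$ exceeds its minimum by $\delta^2$, then $w$ is within $O(\delta)$ of the maximizer. Pinsker's inequality and Lemmas 1 and 2 then place all beliefs within $O(\delta)$ of the minimizer. Since $\mathcal F_h$ is smooth near a regular point, its Hessian is positive definite. □

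## 5 Exact Representations and Their Sizes

### 5.1 A Variational Formula

By Proposition 1, it suffices to write $\psi-A$ as a maximum of $\Psi_t$. Let $q$ be $\kappa$–bounded. Put
$$\delta=\frac1{4n(1+\kappa)},\qquad\rho=\frac1{1+2\delta},\qquad\Lambda=\frac{2\kappa(1+\delta)}\delta,$$
and let $K$ be the least power of two that is at least $2n\Lambda$. Let $u_0=\operatorname{artanh}\rho$ and $t_0=\tanh(u_0/K)$. Then $e^{2u_0}=(1+\delta)/\delta$ and $t_0\le1/2$. Equation 4.3 maps $\mathbb R^n$ onto $(-t_0,t_0)^n$.

Let $\sigma_i$ be the operator that flips $x_i$, and define
$$q'=\prod_i\big(1+\delta(1-\sigma_i)\big)\,q.$$
This multiplies each monomial of degree $k$ by $\rho^{-k}$, so $Z_{q'}(\rho\mu)=Z_q(\mu)$. Expanding the product gives
$$|q'-q|\le\big[(1+\delta(1+\kappa))^n-1\big]q\le q/3.$$
Hence $q'$ is a $2\kappa$–bounded distribution. Let $\psi'(u)=\ln E_{q'}[e^{u\cdot x}]$. By equation 2.1,
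$$\psi(h)=A(h)+G(t),\qquad G(t):=\psi'(u)-K\sum_i\ln\cosh(u_i/K).\tag{5.1}$$

For $s\in[-t_0,t_0]^n$, put $\bar u_i=K\operatorname{artanh}s_i$ and $\eta'=\nabla\psi'(\bar u)$, and define
$$\omega_i(s)=\frac{\eta_i'-s_i}{1-\eta_i's_i},\qquad V(s)=G(s)-K\sum_i\ln(1+s_i\omega_i(s)).\tag{5.2}$$
Note that $|\omega_i(s)|<1$.

**Lemma 3.** *For $s,t\in[-t_0,t_0]^n$,*
$$K\sum_i\ln(1+t_i\omega_i(s))+V(s)\le G(t)-\frac K2\|t-s\|^2,$$
*with equality when $s=t$.*

*Proof.* Under $q'$ with fields $|u_i|\le u_0$, the conditional odds of any variable given the others lie in $[1/\Lambda,\Lambda]$. Its conditional variance is therefore at least $1/\Lambda$. Thus $\operatorname{Var}(a\cdot x)\ge\max_ia_i^2/\Lambda$ for every vector $a$, and the eigenvalues of $\nabla^2\psi'$ are at least $1/(n\Lambda)\ge2/K$.

Write $\omega_i(s)=\tanh\alpha_i$. Up to a constant, $G(t)-K\sum_i\ln(1+t_i\omega_i(s))$ equals
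$$\psi'(u)-K\sum_i\ln\cosh(\alpha_i+u_i/K).$$
By equation 5.2, its gradient in $u$ vanishes at $\bar u$. Its Hessian has eigenvalues at least $1/K$. Since $\|u-\bar u\|\ge K\|t-s\|$, the claim follows. □

These quantities are easily computed from the m–projection. With $a_i^\pm=(1\pm s_i)^K$,
$$\mu_i=\frac1\rho\,\frac{a_i^+-a_i^-}{a_i^++a_i^-}\in[-1,1],\qquad\eta_i'=\frac{\rho\mu_i+\gamma_i(\mu)/\rho}{1+\mu_i\gamma_i(\mu)}.\tag{5.3}$$
Switching on the coordinates of $\mu$ one at a time, starting from $Z_q(0)=1$, gives
$$V(s)=\sum_i\Big[\ln\frac{a_i^++a_i^-}2+\ln\big(1+\mu_i\gamma_i(\mu_1,\dots,\mu_{i-1},0,\dots,0)\big)+K\ln\frac1{1+s_i\omega_i}\Big].\tag{5.4}$$
We write this as $V=\sum_l\ln z_l$, with $(K+2)n$ terms. The three kinds of $z_l$ lie in $[1,\Lambda]$, $[2/(1+\kappa),2]$, and $[2/3,2]$, respectively.

### 5.2 Construction from a Program

From now on, $P$ denotes a bound that is polynomial in $n$, $\kappa$, and the length of the given program. It may change from line to line. The following lemma is proved in the Appendix.

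**Lemma 4.** *Let $0<t_1\le t_0$. Suppose a $P$–stable program of length at most $P$ computes all $\omega_i(s)$ and $z_l(s)$ from the input $s/t_1$. Then there are polynomially many admissible polynomials, in polynomially many variables, with the following property. For all $t\in(-t_1,t_1)^n$, the function $\Psi_t$ satisfies the hypothesis of Proposition 1, and $\max\Psi_t=G(t)+\mathrm{const}$.*

**Theorem 2.** *Let $q$ be $\kappa$–bounded and have a representation of size $S$.*

1. *There is a representation of $q$ of size $O(S)+\mathrm{poly}(n,\kappa,C(q))$ that is exact on a neighborhood of $h=0$.*
2. *If a $\kappa$–stable program of length $M$ computes $\gamma(\mu)$, there is a representation of $q$ of size $O(S)+\mathrm{poly}(n,\kappa,M)$ that is exact on all of $\mathbb R^n$.*

*Proof.* Suppose the hypothesis of Lemma 4 holds. Proposition 1 and equation 5.1 give $\min\mathcal F_h=\mathrm{const}-\psi(h)$ on the open set where all $|t_i|<t_1$. If $b$ is the minimizer at $h$, then $\mathcal F_{h'}(b)+\psi(h')$ has a local minimum at $h'=h$. Differentiating gives $\eta_{x_i}=\partial_i\psi(h)$, so the representation is exact on this set. It remains to provide the program.

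For part 2, take $t_1=t_0$ and use equations 5.2–5.4. They call the given program $n+1$ times in parallel. The powers $a_i^\pm$ are obtained by repeated squaring, with values at most $\Lambda$ and sensitivities at most $K\Lambda$. All new divisors are at least $1/(1+\kappa)$. The number of stages is bounded, so the program is $P$–stable.

For part 1, use the same equations, computing $\gamma$ from the circuit by equation 2.2. This gives a program in $s$ of polynomial length $M'$. It is defined at $s=0$, and its outputs are bounded by $P$, but it need not be stable. For small $\varepsilon>0$, put $t_1=\varepsilon^{M'+1}$ and introduce new values by
$$s_i=t_1\hat v_i\quad(i\le n),\qquad v_j=v_j(0)+\varepsilon^{M'+1-j}\hat v_j\quad(j>n).$$
Each of the four operations takes the form
$$\hat v_j=\frac{\alpha_1\hat v_k+\alpha_2\hat v_l+\alpha_3\hat v_k\hat v_l}{1+\alpha_4\hat v_l},$$
where a constant operand has $\hat v=0$, and all four coefficients tend to zero with $\varepsilon$. When the coefficients are zero, the divisors equal one, and all values and sensitivities are bounded by an absolute constant. By compactness, the program for the $\hat v_j$ is $O(1)$–stable for small $\varepsilon$. Its length is $O(M')$, and each output is recovered by an affine map with coefficients at most $P$. □

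### 5.3 The Lower Bound

We next show that a small circuit is also necessary. The proof lifts a nondegenerate root to a power series, as is done in polynomial factorization (Kaltofen (1989)). We use one standard fact: the homogeneous parts of degree at most $n$ of a polynomial with a circuit of length $M$ have a circuit of length $O(n^2M)$ (Strassen (1973)).

**Theorem 3.** *If $q$ has a representation of size $S$ that is exact on some nonempty open set, then $C(q)=O(n^3S^2)$.*

*Proof.* Choose $h^0$ in the set, and put $h_i=\operatorname{artanh}(\tanh h_i^0+X_i)$. Take affine coordinates $z$ on the space of beliefs, with the minimizer for $h^0$ at the origin. There are at most $S$ of them. Let $\mathcal H$ be the Hessian there. By uniqueness and compactness the minimizer is continuous in $X$, so by the implicit function theorem it is a power series $z(X)$.

Starting from $z=0$, iterate
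$$z\leftarrow z-\mathcal H^{-1}\nabla_z\mathcal F_{h(X)}(z).$$
The derivative of this map in $z$ vanishes at the origin, so each step makes one more degree of $z(X)$ correct. After $n$ steps it is correct through degree $n$.

The gradient of the minimum value in $h$ is $-\nabla\psi$, by exactness. Equation 2.1 then gives
$$Z_q(\tanh h^0+X)\propto\exp\Big[-\mathcal F_{h(X)}(z(X))-\sum_i\ln\cosh h_i\Big].$$
Apart from ring operations, this calculation uses only univariate functions, at points where they are analytic by regularity. Replace each by its Taylor polynomial of degree $n$. We obtain a circuit of length $O(nS^2)$ that agrees with $Z_q(\tanh h^0+X)$ through degree $n$. Since $Z_q$ has degree at most $n$, extracting the homogeneous parts completes the proof. □

**Corollary 1.** *Consider a family of $\mathrm{poly}(n)$–bounded distributions with representations of polynomial size. It has polynomial-size representations that are exact on some nonempty open set of fields if and only if $C(q)$ is polynomial in $n$.*

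## 6 Extension and Examples

### 6.1 An Equivalence for All Fields

The neighborhood in part 1 of Theorem 2 may be very small. There is also an equivalence that covers all fields and needs neither boundedness nor stability, at the price of mixing $q$ with the uniform distribution. Hrubeš (2020) uses a similar device for monotone circuits. Put $q^\varepsilon=(1-\varepsilon)2^{-n}+\varepsilon q$.

**Corollary 2.** *Let $q$ have a representation of size $S$. For all sufficiently small $\varepsilon>0$, the distribution $q^\varepsilon$ has a representation of size $O(S)+\mathrm{poly}(n,C(q))$ that is exact on $\mathbb R^n$. Conversely, an exact representation of $q^\varepsilon$ of size $S'$, for any $0<\varepsilon\le1$, implies $C(q)=O(n^3S'^2)$.*

*Proof.* We have $Z_{q^\varepsilon}=1-\varepsilon+\varepsilon Z_q$, so the converse follows from Theorem 3.

To represent $q^\varepsilon$, add one variable that switches every factor between $\phi_r$ and $1$, and a unary factor that sets the mixture weight. In a circuit for $Z_q$, divide each non-input value $v_j$ by $R^{3^j}$. Each step becomes an affine combination or a multiple of a product, with coefficients tending to zero as $R\to\infty$. For large $R$ this gives an $O(1)$–stable circuit for a positive multiple of $Z_q$.

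For small $\varepsilon$ we thus have an $O(1)$–stable circuit for $Z_{q^\varepsilon}$, with output in $[1/2,2]$. Since $q^\varepsilon(x)=2^{-n}Z_{q^\varepsilon}(x)$, the mixture is $4$–bounded. Equation 2.2 gives a polynomially stable program for $\gamma$, and part 2 of Theorem 2 applies. □

### 6.2 Comparison with Junction Trees

The following example adapts the shifted equality function of communication complexity (Kushilevitz & Nisan (1997)). Let $N=2^k\ge2$. Take variables $x_i$ indexed by $i\in\{0,1\}^k$, and $k$ further variables encoding $d\in\{0,1\}^k$. Put
$$q(x,d)\propto1+[\,x_i=x_{i\oplus d}\text{ for all }i\,].$$

**Proposition 2.** *This distribution has a representation of size $\mathrm{poly}(N)$ that is exact for all fields. Every representation whose factor graph is a forest has size at least $2^{3N/16}$, even if the auxiliary variables have arbitrary finite alphabets.*

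*Proof.* The distribution is $2$–bounded, and the gates of a Boolean circuit for the bracket give a representation of polynomial size. Moreover
$$Z_q\propto1+\sum_d\pi_d\prod_{\{i,\,i\oplus d\}}\frac{1+\mu_i\mu_{i\oplus d}}2.$$
Here $\pi_d$ is the probability of $d$ when its encoding variables are independent with the given means, and the product is empty for $d=0$. The right side lies in $[1,2]$. It is a sum of $N+1$ products of numbers in $[0,1]$, so its direct evaluation is polynomially stable. Equation 2.2 and part 2 of Theorem 2 give the first claim.

A forest has a node whose removal leaves pieces with at most $N/2$ of the $x_i$ each. If the node is one of the original variables, count it as a further piece. Group the pieces into two sides, each with at least $N/4$ of the $x_i$. Summing over the values or table entries of the node shows that $q$, as a matrix between the two sides, has rank at most the size of the representation.

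At least $3N^2/16$ pairs of indices cross between the sides. Hence some $d\ne0$ has $\ell\ge3N/16$ crossing pairs $\{i,i\oplus d\}$. Fix this $d$, and set the $x_i$ in all other pairs to $+1$. The remaining submatrix is proportional to the identity plus the all-ones matrix of order $2^\ell$, which is nonsingular. □

### 6.3 A Boltzmann Machine

Take one variable for each cell $i$ of an $N\times N$ board, and one for each pair $ij$ of cells in a common row or column. With $\bar x=(1+x)/2$, let
$$q\propto\prod_{ij}2^{\bar x_{ij}(\bar x_i+\bar x_j)}.$$
This is an attractive Boltzmann machine with a single coupling strength.

**Corollary 3.** *If these machines have polynomial-size representations that are exact on some nonempty open set, then the permanent has polynomial-size circuits over $\mathbb R$, contrary to the conjecture of Valiant (1979).*

*Proof.* Theorem 3 gives a small circuit for $Z_q$. Substitute $\mu_{ij}=-5/3$. The sum over $x_{ij}$ is then proportional to
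$$1-\tfrac14\,2^{\bar x_i+\bar x_j}=\tfrac34\big(\tfrac23\big)^{\bar x_i+\bar x_j}(1-\bar x_i\bar x_j).$$
Next substitute $\mu_i=(a_i-1)/(a_i+1)$ and multiply by $\prod_i(1+a_i)$. The result is proportional to $\sum_I(2/3)^{2(N-1)|I|}\prod_{i\in I}a_i$, where $I$ runs over the sets of cells with no two in a row or column. Its part of degree $N$ is a nonzero multiple of the permanent. To extract that part, the divisions can be replaced by geometric series truncated at degree $N$. □

## 7 Conclusion

For positive factors on the original variables, the e– and m–conditions are exact on an open set of fields only when the interactions form a forest of factors. With auxiliary variables and zero entries, a Bethe minimum can carry out an arithmetic computation. For polynomially bounded distributions with small factor graphs, exactness at polynomial size on an open set of fields is then equivalent to having small circuits. A stable program for the m–projection extends the exactness to all fields.

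Three questions remain open. We do not know whether stability can be removed from part 2 of Theorem 2, or whether the construction is possible with strictly positive factors. Our graphs may also have other equilibria, and we have not shown that BP or the concave-convex procedure reaches the exact one from a standard initial point.

## Appendix: Proof of Lemma 4

We impose the steps of the program by Lagrange multipliers, and penalize both the equations and the stationarity conditions. This is the idea of the exact augmented Lagrangian (Di Pillo & Grippo (1979)). Here we need a global maximum and polynomial weights. Norms are Euclidean.

**The objective.** Choose a polynomial bound $P_0$ with $1/P_0\le z_l\le P_0$. Put $\beta=1-1/(2P_0^2)$ and $\chi_l=(z_l/P_0-1)/\beta\in(-1,0]$. The function
$$O_t=K\sum_i\ln(1+t_i\omega_i)+\sum_l\ln(1+\beta\chi_l)$$
is concave in $(\omega,\chi)$.

Extend the program so that it computes the $\chi_l$, and also the partial derivatives $Ks_i/(1+s_i\omega_i)$ and $\beta/(1+\beta\chi_l)$ of $O_s$. Insert copy steps so that each value is used as an operand at most twice, and so that the $\omega_i$ and $\chi_l$ are distinct non-input values. The sensitivity to a copy is a sum over some of the uses of the original value, so the program remains $P$–stable.

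Introduce one coordinate $w_j\in[-1,1]$ for each value. The inputs, the $\omega_i$, and the $\chi_l$ are stored directly. The other values are divided by a polynomial bound, so that their correct values lie in $(-1,1)$.

For any $w$ in the cube, let $s$ be $t_1$ times its input coordinates. Let $w(s)$ be the correct run with that input, and put $\Delta=w-w(s)$. All gradients below refer to the non-input coordinates. By Lemma 3, there is a constant $c$ such that
$$O_t(w(s))\le G(t)+c-\frac K2\|t-s\|^2,\tag{A.1}$$
with equality at $s=t$.

**The equations.** Write each step as a polynomial equation $g_j(w)=0$ of degree at most two, using $v_jv_l-v_k$ for a quotient $v_j=v_k/v_l$. The Jacobian $J(w)$ of $g$ is lower triangular. At $w(s)$, its inverse is the matrix of sensitivities, up to the scaling and the divisors. Hence $\|J(w(s))^{-1}\|\le P$. We have
$$g(w)=J(w(s))\Delta+Q(\Delta),\tag{A.2}$$
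where each $Q_j$ is zero or a polynomially bounded multiple of $\Delta_k\Delta_l$, with $k\le j$ and $l<j$.

Put $\delta_j=\max_{k\le j}|\Delta_k|$. Triangularity gives
$$\delta_j\le P_1\big(\|g\|+\delta_j\delta_{j-1}\big)$$
for a polynomial bound $P_1$. If $\|g\|\le1/(4P_1^2)$, induction on $j$ gives $\delta_j\le2P_1\|g\|$. Otherwise $\delta_j\le2\le8P_1^2\|g\|$. Thus, on the whole cube,
$$\|\Delta\|\le P\|g(w)\|.\tag{A.3}$$

**The multipliers.** Define $\lambda(s)$ by
$$J(w(s))^T\lambda(s)+\nabla O_s(w(s))=0.$$
Choose a polynomially bounded integer $N_0$ greater than $\|\lambda(s)\|$ for all $s$. Add coordinates $\tau_j\in[-1,1]$, and write $\lambda=N_0\tau$.

The program stores $\nabla O_s$, so there is a linear map $o$ with $o(w(s))=\nabla O_s(w(s))$, each of whose entries involves at most one coordinate. Put
$$a(w,\tau)=J(w)^T\lambda+o(w),\qquad r^2=\|g\|^2+\|a\|^2.$$
Each $a_j$ has degree at most two, polynomially bounded coefficients, and a bounded number of variables. Since $J(w(s))^T(\lambda-\lambda(s))=a(w(s),\tau)$, equation A.3 gives
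$$\|\lambda-\lambda(s)\|\le P\big(\|a(w,\tau)\|+\|\Delta\|\big)\le Pr.\tag{A.4}$$

**The polynomials.** Choose $\epsilon$, the reciprocal of a polynomially bounded integer, so that the absolute coefficients of each $\epsilon g_j$ and each $\epsilon a_j$ sum to less than one. For an integer $N_1$ to be fixed below, take the following admissible polynomials in $(w,\tau)$:

- each $1+\beta\chi_l$, once;
- each $1+\epsilon\tau_jg_j$, repeated $N_0/\epsilon$ times;
- each $1-\epsilon^2g_j^2$ and each $1-\epsilon^2a_j^2$, repeated $N_1/\epsilon^2$ times.

From $\ln(1+y)\le y$ we obtain
$$\Psi_t\le O_t(w)+\lambda\cdot g-N_1r^2.$$
Equations A.2–A.4 give
$$\lambda\cdot g\le-\nabla O_s(w(s))\cdot\Delta+Pr^2.$$
Concavity gives $O_t(w)\le O_t(w(s))+\nabla O_t(w(s))\cdot\Delta$. Since $|s_i|,|t_i|\le1/2$, the two gradients differ by at most $4K\|t-s\|$, and
$$4K\|t-s\|\,\|\Delta\|\le\frac K4\|t-s\|^2+16K\|\Delta\|^2.$$
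Combining these bounds with equations A.1 and A.3, we find a polynomially bounded $N_1$ for which
$$\Psi_t(w,\tau)\le G(t)+c-\frac K4\|t-s\|^2-r^2$$
on the whole cube.

Equality holds at $(w(t),\lambda(t)/N_0)$, where the value is $G(t)+c$. This point is interior when all $|t_i|<t_1$. By equations A.3 and A.4 and the smoothness of $w(s)$ and $\lambda(s)$, the distance from it is $O(\|t-s\|+r)$. It is therefore the unique maximizer, and the Hessian there is negative definite. □
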